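\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\hind{\hangindent=2pc\hangafter=1}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{A SHORT DERIVATION OF THE BIAS OF BURG ESTIMATORS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule
\bigskip
\noindent{\bf Abstract.\/}
A short proof is given that the Burg and least squares estimators of a
stationary Gaussian autoregression have the same bias to order $1/n$,
whether the mean is known or estimated. The two estimators differ only
through end effects, whose leading term has expectation zero. Their
common bias is found by differentiating the inverse autocovariance
matrix. The AR(1) and AR(2) formulas, which Zhang and McLeod obtained by
computer algebra, can then be read off. The proof applies to every order
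and bounds the error by $O(n^{-3/2})$.

\bigskip
\begin{center}
1. INTRODUCTION AND SUMMARY
\end{center}
\medskip
Tj\o stheim and Paulsen (1983) observed in simulations that the Burg and
least squares estimators of an autoregression have nearly the same bias.
Zhang and McLeod (2006) showed that the two biases agree to order $1/n$
in Gaussian AR(1) and AR(2) models, with known or unknown mean, and gave
their values. The journal version of their paper also treats AR(3). For
AR(2) they expand the Burg estimator in six statistics and evaluate
twenty-one variances and covariances by machine, each from an infinite
series in the characteristic roots. The equality of the biases had also
been established in a report by Hainz (1994), which allows misspecified
models. Only the abstract of that report was available to me, and no
priority over it is claimed for the comparison made below. The least
squares bias for general order is given by Shaman and Stine (1988).

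The proof presented here has two steps. The first starts from the
familiar fact that the usual autoregressive estimators differ only in
their treatment of the ends of the series. If all sample autocovariances
of the same lag were equal, the Burg and least squares estimators would
coincide. Their difference is therefore, to order $1/n$, linear in the
discrepancies between these sample autocovariances, and the discrepancies
have mean zero to that order. No derivative of the Burg estimator has to
be calculated. In the second step, the one covariance that remains is
recognized as a covariance with the score, and hence as a derivative with
respect to the parameters. No series is summed, and the characteristic
roots never appear.

The idea of finding a bias by differentiating a likelihood identity is
not new. Coad and Woodroofe (1998) applied it to maximum likelihood in
adaptive linear models, including autoregressions; see also Weng and Coad
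(2021). Their approximations are justified in the very weak sense, that
is, after averaging over the parameter. Cordeiro and Klein (1994) give a
related formula for maximum likelihood in ARMA models. Here the identity
is applied to a quadratic statistic whose expectation is known exactly,
which gives an error bound at each fixed parameter value.

Section 2 carries out both steps for AR($p$), without using any of these
earlier results on bias. Section 3 sets $p=2$ and $p=1$.

\bigskip
\begin{center}
2. ASYMPTOTIC EXPECTATIONS
\end{center}
\medskip
Let $z_1,\ldots,z_n$ be observed from the stationary process
\[
z_t-\mu=\phi_1(z_{t-1}-\mu)+\cdots+\phi_p(z_{t-p}-\mu)+a_t,
\]
where the $a_t$ are independent $N(0,\sigma^2)$ and
$1-\phi_1x-\cdots-\phi_px^p$ has no zero in $|x|\le1$. Write
$\phi=(\phi_1,\ldots,\phi_p)'$, $\gamma_k=\Cov(z_t,z_{t-k})$ and
$\Gamma=(\gamma_{j-k})_{j,k=1}^p$. The estimators are computed after
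subtracting either $\mu$ or the sample mean $\bar z$. We may therefore
take $\mu=0$ and work with $y_t=z_t-\delta\bar z$, where $\delta=0$ if
the mean is known and $\delta=1$ if it is not. Let $S$ be the array with
entries
\[
S_{m,k,i}=\frac1{n+1-i}\sum_{t=i}^n y_{t-m}y_{t-k},
\qquad 0\le m,k<i\le p+1.
\]

The least squares estimator regresses $y_t$ on
$Y_t=(y_{t-1},\ldots,y_{t-p})'$ for $p<t\le n$. With $N=n-p$ and
$e_t=y_t-\phi'Y_t$, it is
\begin{equation}\label{ls}
\hat\phi=\phi+G^{-1}U,\qquad
G=\frac1N\sum_{t=p+1}^nY_tY_t',\qquad
U=\frac1N\sum_{t=p+1}^nY_te_t.
\end{equation}
The Burg estimator is $\hat\phi=(\hat\phi_{p,1},\ldots,\hat\phi_{p,p})'$,
where for $j=1,\ldots,p$,
\begin{equation}\label{burg}
\hat\phi_{j,j}=\frac{2\sum_{t=j+1}^n f_tb_t}{\sum_{t=j+1}^n(f_t^2+b_t^2)},
\qquad
\hat\phi_{j,k}=\hat\phi_{j-1,k}-\hat\phi_{j,j}\hat\phi_{j-1,j-k}
\quad(k<j),
\end{equation}
with $f_t=y_t-\sum_{k=1}^{j-1}\hat\phi_{j-1,k}y_{t-k}$ and
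$b_t=y_{t-j}-\sum_{k=1}^{j-1}\hat\phi_{j-1,k}y_{t-j+k}$. Both estimators
are rational functions of $S$ that do not depend on $n$, and $G$ and $U$
are linear in $S$.

Call an array {\it Toeplitz\/} if its entries depend only on $|m-k|$. Two
such arrays will be used,
\[
s_{m,k,i}=\gamma_{m-k},\qquad T_{m,k,i}=S_{0,|m-k|,p+1}.
\]
A superscript $0$ marks a statistic computed with $\delta=0$. Write
$X=O_*(n^{-\alpha})$ if $\E|n^\alpha X|^q$ is bounded in $n$ for every
$q\ge1$. By H\"older's inequality these orders multiply.

The $\gamma_k$ are absolutely summable and
$\Cov(z_tz_u,z_vz_w)=\gamma_{t-v}\gamma_{u-w}+\gamma_{t-w}\gamma_{u-v}$,
so $\bar z$ and the entries of $S^0-s$ have mean square $O(1/n)$. Any
polynomial $Q$ of degree at most two in jointly normal variables
satisfies $\E|Q|^q\le C_q(\E Q^2)^{q/2}$, with $C_q$ depending only on
$q$ (Janson, 1997, Theorem 5.10). Hence $\bar z$ and $S^0-s$ are
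$O_*(n^{-1/2})$. Moreover, adding or deleting a bounded number of terms
changes an average of the $z_t$, or of their lagged products, by
$O_*(1/n)$. Multiplying out $y_{t-m}y_{t-k}$ thus gives
\begin{equation}\label{centre}
S_{m,k,i}=S^0_{m,k,i}-\delta\bar z^2+O_*(n^{-3/2}).
\end{equation}
For the same reason $S^0-T^0=O_*(1/n)$, and by stationarity
$\E(S^0-T^0)=0$. Since $\bar z^2$ cancels in $S-T$,
\begin{equation}\label{ends}
S-s=O_*(n^{-1/2}),\qquad S-T=O_*(n^{-1}),\qquad \E(S-T)=O(n^{-3/2}).
\end{equation}

The following crude bound serves only to justify taking expectations in a
Taylor expansion.

\medskip
{\sc Lemma.} For either estimator, $\E|\hat\phi-\phi|^2=O(n)$.

\medskip
{\sc Proof.} The Burg estimator is bounded, because
$|\hat\phi_{j,j}|\le1$. For least squares, put $d=\hat\phi-\phi$ and
\[
W=\sum_{j=1}^{p+4}v_jv_j',\qquad v_j=Y_{2jp+1}-Y_{(2j-1)p+1}.
\]
For large $n$ we have $d'Wd\le2\sum_t(d'Y_t)^2\le2\sum_te_t^2$, since the
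vector $(d'Y_t)$ is an orthogonal projection of $(e_t)$. Hence
$|d|^2\le2\tr(W^{-1})\sum_te_t^2$. The $v_j$ involve neither $n$ nor
$\bar z$, so by the Cauchy--Schwarz inequality it suffices that
$\tr(W^{-1})$ have a finite second moment. The $v_j$ have a nonsingular
joint normal density, which is at most a constant times the density of
independent $N(0,\tau^2)$ coordinates for some $\tau$. Under the latter
density $W$ is Wishart, and each diagonal entry of $W^{-1}$ is
distributed as $1/(\tau^2\chi^2_5)$, whose second moment is finite.
\hfill$\Box$

\medskip
{\sc Theorem 1.} The Burg and least squares estimators both satisfy
\begin{equation}\label{common}
\E(\hat\phi-\phi)=\Gamma^{-1}\E U
-\E\{\Gamma^{-1}(G-\Gamma)\Gamma^{-1}U\}+O(n^{-3/2}).
\end{equation}

{\sc Proof.} Let $h(S)$ be the Burg estimator minus the least squares
estimator. We claim that $h$ vanishes at every Toeplitz array
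$(c_{|m-k|})$ near $s$. For such an array, $(c_{|m-k|})_{m,k=0}^p$ is the
nonsingular covariance matrix of some variables $x_0,\ldots,x_p$.
Substituting it for $S$ replaces $y_{t-m}$ by $x_m$ and averages of
products by covariances. Least squares then gives the regression of $x_0$
on $x_1,\ldots,x_p$. So does (\ref{burg}), by the Durbin--Levinson
induction. Indeed, suppose that $f$ is the residual of $x_0$ on
$x_1,\ldots,x_{j-1}$. By the Toeplitz symmetry, $b$ is the residual of
$x_j$ on the same variables and $\Var f=\Var b>0$. The ratio in
(\ref{burg}) is then $\Cov(f,b)/\Var b$, so the updated residual
$f-\hat\phi_{j,j}b$ is that of $x_0$ on $x_1,\ldots,x_j$. This proves the
claim. It also shows that no denominator vanishes at $s$, so both
estimators are smooth near $s$.

Give arrays the maximum norm, so that $|T-s|\le|S-s|$. Let $A$ be the
event $|S-s|\le\varepsilon$, for a small fixed $\varepsilon>0$. By
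(\ref{ends}) and Markov's inequality, $\Pr(A^c)=O(n^{-4})$. (For large
$n$ the denominators are thus nonzero rational functions of the data, and
the estimators exist almost surely.) On $A$,
\begin{align*}
h(S)=h(S)-h(T)&=Dh(s)(S-T)+O(|S-s|\,|S-T|),\\
G^{-1}U&=\Gamma^{-1}U-\Gamma^{-1}(G-\Gamma)\Gamma^{-1}U+O(|S-s|^3),
\end{align*}
where the second line uses $G=\Gamma$ and $U=0$ at $S=s$. Take $L=Dh(s)$
for Burg and $L=0$ for least squares, and define $R$ by
\[
\hat\phi-\phi=\Gamma^{-1}U-\Gamma^{-1}(G-\Gamma)\Gamma^{-1}U+L(S-T)+R.
\]
By (\ref{ends}), both $\E L(S-T)$ and $\E(|R|1_A)$ are $O(n^{-3/2})$. The
Lemma gives $\E|R|^2=O(n)$, so $\E(|R|1_{A^c})=O(n^{-3/2})$ by the
Cauchy--Schwarz inequality. \hfill$\Box$

\medskip
{\sc Theorem 2.} Let $V=\sigma^2\Gamma^{-1}$, regarded as a function of
$\phi$, and let $\Phi=1-\phi_1-\cdots-\phi_p$. The Burg and least squares
estimators both satisfy
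\begin{equation}\label{main}
\E(\hat\phi_i-\phi_i)=\frac1n\sum_{j=1}^p
\left(\frac{\partial V_{ij}}{\partial\phi_j}
-\delta\,\frac{V_{ij}}{\Phi}\right)+O(n^{-3/2}).
\end{equation}

{\sc Proof.} By (\ref{centre}),
\begin{equation}\label{GU}
U_j=U^0_j-\delta\Phi\bar z^2+O_*(n^{-3/2}),\qquad G=G^0+O_*(n^{-1}),
\end{equation}
and $U^0_j=N^{-1}\sum_{t>p}z_{t-j}a_t$ has mean zero. Averaging the model
equation gives $\Phi\bar z=\bar a+O_*(1/n)$, whence
$\Phi^2\E\bar z^2=\sigma^2/n+O(n^{-3/2})$. The $i$th entry of
$\Gamma^{-1}\E U$ is therefore $-\delta\sum_jV_{ij}/(n\Phi)+O(n^{-3/2})$.

In the second term of (\ref{common}), (\ref{GU}) allows us to replace
$G,U$ by $G^0,U^0$. The log density of the sample is, up to a constant,
\[
\ell=\ell_p-\frac1{2\sigma^2}\sum_{t=p+1}^n
(z_t-\phi_1z_{t-1}-\cdots-\phi_pz_{t-p})^2,
\]
where $\ell_p$ is the log density of $z_1,\ldots,z_p$. With
$\partial_j=\partial/\partial\phi_j$ and $\sigma^2$ held fixed, the score
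is $\partial_j\ell=NU^0_j/\sigma^2+\partial_j\ell_p$. Here
$\partial_j\ell_p=O_*(1)$, as it is a fixed quadratic polynomial in
$z_1,\ldots,z_p$. Now differentiate the exact identity $\E G^0=\Gamma$
under the Gaussian integral. Since $\E\,\partial_j\ell=0$ and
$G^0-\Gamma=O_*(n^{-1/2})$,
\[
\partial_j\Gamma=\E\{(G^0-\Gamma)\,\partial_j\ell\}
=\frac N{\sigma^2}\E\{(G^0-\Gamma)U^0_j\}+O(n^{-1/2}).
\]
As $\partial_jV=-\sigma^2\Gamma^{-1}(\partial_j\Gamma)\Gamma^{-1}$, this
says that
\[
-\E\{\Gamma^{-1}(G^0-\Gamma)\Gamma^{-1}U^0_j\}
=\frac1n\,\partial_jV+O(n^{-3/2}).
\]
Taking the $(i,j)$ entry and summing over $j$ gives the remaining term of
(\ref{main}). \hfill$\Box$

\bigskip
\begin{center}
3. BIAS OF BURG ESTIMATORS IN AR(2) AND AR(1)
\end{center}
\medskip
For $p=2$, the Yule--Walker equations give
$\rho=\gamma_1/\gamma_0=\phi_1/(1-\phi_2)$ and
$\sigma^2=\gamma_0(1-\rho^2)(1-\phi_2^2)$. Hence
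\[
V=(1-\phi_2^2)\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}
=\begin{pmatrix}1-\phi_2^2&-\phi_1(1+\phi_2)\\
-\phi_1(1+\phi_2)&1-\phi_2^2\end{pmatrix}.
\]
The sum $\sum_j\partial_jV_{ij}$ is $-\phi_1$ for the first row and
$-(1+3\phi_2)$ for the second. The entries of each row add up to
$(1+\phi_2)\Phi$. Let $\doteq$ denote equality up to $O(n^{-3/2})$. When
the mean is known, Theorem 2 gives
\begin{equation}\label{known}
\E(\hat\phi_1-\phi_1)\doteq-\frac{\phi_1}n,\qquad
\E(\hat\phi_2-\phi_2)\doteq-\frac{1+3\phi_2}n,
\end{equation}
and when it is unknown,
\begin{equation}\label{unknown}
\E(\hat\phi_1-\phi_1)\doteq-\frac{1+\phi_1+\phi_2}n,\qquad
\E(\hat\phi_2-\phi_2)\doteq-\frac{2+4\phi_2}n.
\end{equation}

For $p=1$ we have $V=1-\phi_1^2$ and $V/\Phi=1+\phi_1$, so that
\begin{equation}\label{one}
\E(\hat\phi_1-\phi_1)\doteq
\begin{cases}
-2\phi_1/n&\text{if the mean is known,}\\
-(1+3\phi_1)/n&\text{if the mean is unknown.}
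\end{cases}
\end{equation}
Equations (\ref{known})--(\ref{one}) hold for both the Burg and the least
squares estimators at every admissible parameter value, including those
with a repeated characteristic root. This is the theorem of Zhang and
McLeod.

\bigskip
\begin{center}
4. CONCLUDING REMARKS
\end{center}
\medskip
For higher orders one needs only the classical expression for the inverse
autocovariance matrix (Siddiqui, 1958; Galbraith and Galbraith, 1974),
\[
V_{ij}=\sum_{k=1}^{\min(i,j)}
(\phi_{i-k}\phi_{j-k}-\phi_{p+k-i}\phi_{p+k-j}),\qquad\phi_0=-1.
\]
For AR(3), for example, (\ref{main}) becomes
\[
\E(\hat\phi-\phi)\doteq
-\frac1n\begin{pmatrix}\phi_1+\phi_3\\1+3\phi_2\\4\phi_3\end{pmatrix}
-\frac\delta n
\begin{pmatrix}1+\phi_3\\1-\phi_1+\phi_2+\phi_3\\1+\phi_3\end{pmatrix}.
\]

The proof also shows why the Yule--Walker estimator behaves differently.
That estimator multiplies the average of the lag-$k$ products by $1-k/n$.
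This perturbation is of the same order as the end effects in
(\ref{ends}), but it has expectation $-k\gamma_k/n$ to that order, and so
it enters the bias.

\bigskip
\begin{center}
{\bf REFERENCES\hfill}
\end{center}
\parindent 0pt

\hind COAD, D. S. and WOODROOFE, M. B. (1998) Approximate bias
calculations for sequentially designed experiments. {\it Sequential
Analysis\/} {\bf 17,} 1--31.

\hind CORDEIRO, G. M. and KLEIN, R. (1994) Bias correction in ARMA
models. {\it Statistics and Probability Letters\/} {\bf 19,} 169--176.

\hind GALBRAITH, R. F. and GALBRAITH, J. I. (1974) On the inverses of
some patterned matrices arising in the theory of stationary time series.
{\it Journal of Applied Probability\/} {\bf 11,} 63--71.

\hind HAINZ, G. (1994) {\it The Asymptotic Properties of Burg
Estimators.\/} Working paper, Universit\"at Heidelberg.
doi:10.11588/heidok.00021333.

\hind JANSON, S. (1997) {\it Gaussian Hilbert Spaces.\/} Cambridge:
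Cambridge University Press.

\hind SHAMAN, P. and STINE, R. A. (1988) The bias of autoregressive
coefficient estimators. {\it Journal of the American Statistical
Association\/} {\bf 83,} 842--848.

\hind SIDDIQUI, M. M. (1958) On the inversion of the sample covariance
matrix in a stationary autoregressive process. {\it Annals of
Mathematical Statistics\/} {\bf 29,} 585--588.

\hind TJ\O STHEIM, D. and PAULSEN, J. (1983) Bias of some commonly-used
time series estimates. {\it Biometrika\/} {\bf 70,} 389--399. Correction
(1984), {\bf 71,} 656.

\hind WENG, R. C. and COAD, D. S. (2021) Bias approximations for
likelihood-based estimators. {\it Scandinavian Journal of Statistics\/}
{\bf 48,} 1474--1497.

\hind ZHANG, Y. and MCLEOD, A. I. (2006) Computer algebra derivation of
the bias of linear estimators of autoregressive models. {\it Journal of
Time Series Analysis\/} {\bf 27,} 157--165. Preprint version: Computer
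algebra derivation of the bias of Burg estimators, arXiv:1611.01240.

\end{document}
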